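# The number of holes in the decision region of a recursive deterministic perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive deterministic perceptron (RDP) of height $k$ is a cascade of $k$ threshold neurons, and its decision region consists of at most $2^{k-1}$ convex polytopes. We ask how many holes these polytopes can enclose. Let $B(d,k)$ be the largest sum of Betti numbers of the closed decision region of such a network on $\mathbb R^d$. We prove that, with absolute constants and for all $4\le d\le k$,
$$\log B(d,k)=\Theta\Big(\frac{k\log d}{\log\log d}+d^2\log\frac{2k}{d}\Big).$$
Thus a neuron at most doubles the number of polytopes, but in the long run it can multiply the number of holes by $d^{\Theta(1/\log\log d)}$. The rate is the same if, instead of taking a closure, we let neurons fire at potential zero. The upper bound comes from a short encoding of tuples of touching polytopes. The lower bound comes from a game in which many players extract different information from the same questions. As a consequence we obtain, up to a constant factor, the best lower bound on the height of a RDP that the sum of Betti numbers can give.

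*Keywords:* Betti numbers; Cascade network; Decision region; Lower bounds; Recursive deterministic perceptron; Threshold circuit

## 1. Introduction

The RDP of Tajine and Elizondo (1998) is built one threshold neuron at a time, each neuron reading the input and the outputs of all earlier neurons. Its authors stress that its decision region is a finite union of open polytopes, and they propose using topology to bound the height that a problem requires. Any such bound raises a prior question: how complicated can the topology of the decision region be at a given height?

An example shows why counting polytopes does not answer this. In $\mathbb R^3$, lay $n$ parallel bars on a table and put $n$ more across them. These $2n$ polytopes enclose $(n-1)^2$ holes. A linear decision tree of depth $\log_2 n+O(1)$ describes them, since it can cut the two layers in different directions. A RDP lacks this freedom, because all the cuts made by one neuron are parallel. One might therefore expect a RDP of height $k$ to have about $2^k$ holes at most, whereas counting hyperplanes only gives the bound $2^{O(dk)}$. We show that the truth for large $k$ is $2^{\Theta(k\log d/\log\log d)}$.

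Bianchini and Scarselli (2014) proposed the sum of Betti numbers of the decision region as a measure of the complexity of a network. They gave polynomial bounds for certain shallow networks, threshold networks among them, and exponential lower bounds for deep sigmoidal ones. Ergen and Grillo (2024) treated each Betti number for ReLU networks. The deep networks in these papers have continuous activations, and the growth found here depends on discontinuity.

Khalife et al. (2024) characterized the functions computed by layered threshold networks. Kong et al. (2025) showed that connections from the input to later layers yield exponentially many pieces along a line, and they bounded VC dimensions and approximation rates. These results do not describe how the pieces touch in higher dimension.

For decision trees, Björner and Lovász (1994) and Yao (1997) bounded the depth from below by the logarithm of a sum of Betti numbers. They need the tree to decide a closed, or locally closed, set exactly, which a RDP generally does not do. Gabrielov and Vorobjov (2017) allow arbitrary sets, at the price of dividing by the dimension or by one plus the index of the Betti number. For a RDP their counting argument gives $2^{O(dk)}$. We know of no earlier result that improves this order, or that shows the base of the exponential in $k$ to grow with $d$.

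Section 2 fixes the notation and states the main theorem. Sections 3 and 4 present the upper bound and the constructions. Section 5 derives the bounds on height, and Section 6 discusses what remains open. All proofs are collected in Appendix A.

## 2. Background

### 2.1. Preliminaries

Logarithms are in base 2, and all implied constants are absolute. The symbol $[E]$ is 1 if the statement $E$ holds and 0 otherwise. Polytopes may be unbounded. We write $b_i(D)$ for the rank of the $i$th singular homology group of $D$, and $\beta(D)=\sum_i b_i(D)$. If $D\subseteq\mathbb R^d$ is a finite Boolean combination of half-spaces, then $b_i(D)=0$ for $i\ge d$, and $D$ is homotopy equivalent to its intersection with a large cube.

We use three known results.

- *Nerve theorem* (see Björner, 1995). A finite union of closed convex polytopes is homotopy equivalent to its nerve, the simplicial complex of the subfamilies that have a common point.
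- *Sign patterns* (Sauer, 1972). For $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^d$ with $k\ge d$, the vector $([\mathbf w_j^T\mathbf u\ge0])_{j\le k}$ takes at most $(ek/d)^d$ values as $\mathbf u$ ranges over $\mathbb R^d$.
- *Compact approximation* (Gabrielov and Vorobjov, 2009; restated in 2017, Proposition 2.4). Let $D_\delta$ and $D_{\delta,\varepsilon}$ be semialgebraic families of compact subsets of a cube $G$. Suppose that $D_\delta$ increases to $D$ as $\delta\downarrow0$, and that $D_{\delta,\varepsilon}$ decreases to $D_\delta$ as $\varepsilon\downarrow0$. Suppose also that, for each $\delta$, all small $\delta'$ and all $\varepsilon'>0$, the set $D_{\delta',\varepsilon'}$ contains a neighbourhood of $D_\delta$ in $G$. Then, for $0<\varepsilon_0\ll\delta_0\ll\dots\ll\varepsilon_m\ll\delta_m\ll1$ and $i\le m$, we have $b_i(D)\le b_i(\bigcup_{l=0}^m D_{\delta_l,\varepsilon_l})$.

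### 2.2. Some definitions and properties

**Definition 1.** *A RDP $P$ of height $k$ on $\mathbb R^d$ is given by the potentials*
$$\ell_j(\mathbf x,a)=\mathbf w_j^T\mathbf x+t_j+\sum_{i<j}\gamma_{ji}a_i,\qquad 1\le j\le k,\quad a\in\{0,1\}^k .$$
*The word $a$ is a run at $\mathbf x$ if $\ell_j(\mathbf x,a)\ge0$ whenever $a_j=1$, and $\ell_j(\mathbf x,a)\le0$ whenever $a_j=0$. It is accepting if $a_k=1$.*

Tajine and Elizondo allow any two output values for each neuron. An affine change of the weights reduces their definition to this one.

Let $Q_a$ be the closed polytope of the points at which $a$ is a run. Making the inequalities with $a_j=0$ strict defines $H_a$. Making all of them strict defines $C_a$.

**Definition 2.** *The closed decision region $\overline{\mathcal S}(P)$ is the closure of the union of the $C_a$ with $a$ accepting. The Heaviside region $\mathcal H(P)$ is the union of the $H_a$ with $a$ accepting. The maxima of $\beta(\overline{\mathcal S}(P))$ and $\beta(\mathcal H(P))$, over the RDPs of height $k$ on $\mathbb R^d$, are denoted by $B(d,k)$ and $B^H(d,k)$.*

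Remarks:

- The original RDP is undefined where a potential vanishes, so its region is cut along seams of measure zero. The two regions above are the two usual ways of filling the seams. The second is the set accepted by an ordinary threshold circuit.
- Every point of either region has an accepting run. Conversely, suppose that no $\ell_j(\cdot,a)$ vanishes identically, as in all our constructions. Then the union of the $C_a$ is dense, so a point at which every run accepts lies in both regions.
- Both maxima are nondecreasing in $d$ and $k$. They are constant in $d$ for $d\ge k$, since the regions are cylinders over the span of the $\mathbf w_j$.

**Theorem 3.** *For $4\le d\le k$,*
$$\log B(d,k)=\Theta\Big(\frac{k\log d}{\log\log d}+d^2\log\frac{2k}{d}\Big).$$
*If moreover $k\ge d^3$, then both $\log B(d,k)$ and $\log B^H(d,k)$ are $\Theta(k\log d/\log\log d)$.*

## 3. Bounding the number of holes

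In this section $P$ is a fixed RDP of height $k$ on $\mathbb R^d$, with $4\le d\le k$.

### 3.1. Contacts

**Definition 4.** *A contact is a tuple $(a^1,\dots,a^d)$ of words such that each $H_{a^p}$ is nonempty and the $Q_{a^p}$ have a common point. We write $\kappa(P)$ for the number of contacts.*

**Proposition 5.** *We have $\beta(\overline{\mathcal S}(P))\le\kappa(P)$ and $\beta(\mathcal H(P))\le d^d\kappa(P)$.*

At neuron $j$, the $d$ runs of a contact compare the same number $\mathbf w_j^T\mathbf x$ with $d$ thresholds. This gives a first bound.

**Proposition 6.** $\kappa(P)\le(d+1)^k(ek/d)^{d^2}$.

### 3.2. Encoding a contact

To do better, we use the fact that a complete run, together with a short header, locates the common point very precisely. The header is short because of the next proposition. It is a weak form of a lemma of Goemans (see Radzik, 1998).

**Proposition 7.** *The nonzero absolute values of an affine function on $\{0,1\}^n$ meet at most $8(n+1)^2$ of the intervals $[2^m,2^{m+1})$, $m\in\mathbb Z$.*

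**Proposition 8.** *To each contact one can attach a point $\mathbf x\in\bigcap_pQ_{a^p}$ and a header of $O(d^2\log k)$ bits with the following properties, where $s_j^p=|\ell_j(\mathbf x,a^p)|$.*

*(a) The header determines bits $\pi_j^p$ such that $a^p_j=\pi^p_j$ whenever $s^p_j=0$.*

*(b) The header determines numbers $\sigma_j^p$ with $0\le\sigma^p_j\le s^p_j$.*

*(c) The header and the single word $a^p$ determine a point $\mathbf x^p$ such that $|\mathbf w_j^T(\mathbf x^p-\mathbf x)|\le\sigma^p_j/2$ for all $j$.*

A sample of the runs therefore predicts most of the bits of the other runs. Taking nested samples at well chosen densities gives the following bound.

**Theorem 9.** $\displaystyle\log\kappa(P)\le 336\,\frac{k\log d}{\log\log d}+O(d^2\log k)$.

## 4. Building decision regions with many holes

### 4.1. Comparison games

#### 4.1.1. Definition

**Definition 10.** *A comparison game consists of:*

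- *a finite set $V$ of variables, and a set $\Omega\subseteq\{0,\dots,q-1\}^V$ of outcomes, where $q\ge2$ is a power of two;*
- *$r\ge2$ players, with nonempty sets $V_1,\dots,V_r$ whose union is $V$;*
- *a sequence of $T\ge1$ questions, each a nonempty list $(v_1,\dots,v_m)$ of distinct variables.*

*An outcome $\omega$ is hidden. At each question, player $p$ uses only its own earlier answers to choose a length $l$ with $v_1,\dots,v_l\in V_p$, and a guess $(g_1,\dots,g_l)\in\{0,\dots,q-1\}^l$. Its answer is 1 if $(\omega(v_1),\dots,\omega(v_l))\ge(g_1,\dots,g_l)$ lexicographically, and 0 otherwise. If $l=0$ the answer is arbitrary. The game is won if, for every outcome, every player $p$ finally outputs the restriction of $\omega$ to $V_p$. The rate of the game is $(\log|\Omega|)/T$.*

We say that a game is *won within size $M$* if $r,|V|,T\le M$ and one Boolean circuit with at most $M$ gates implements winning strategies for all players. The circuit receives $r$ name bits, of which exactly one is 1, and then the answers as they arrive. Before each question it produces the bits $[l=i]$ and the binary digits of $g_1,\dots,g_m$, with $g_i=0$ for $i>l$. At the end it produces $\log q$ binary digits for every variable. These need to be correct only on $V_p$.

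#### 4.1.2. Example

Take three bits $z,u,v$ with $(z,u)\ne(1,1)$, and two players with $V_A=\{z,u\}$ and $V_B=\{z,v\}$. Table 1 shows how they win with two questions. Each player sees at most four sequences of answers, but there are six outcomes, so the rate exceeds 1.

Table 1. A game of rate $\frac12\log6$

| Question | Guess of $A$ | Answer to $A$ | Guess of $B$ | Answer to $B$ |
|---|---|---|---|---|
| $(z,u)$ | $(0,1)$ | $\alpha=z+u$ | $(1)$ | $\alpha=z$ |
| $(z,v)$ | $(\alpha)$ | $\alpha'=1-u$ | $(\alpha,1)$ | $\alpha'=v$ |

### 4.2. Transforming a game into a RDP

Consider a game won within size $M$, and an integer $n\ge1$. We build a RDP that plays $n$ rounds on $M$ copies of the game. Each run acts for one player in one copy, so the copies can share the strategy circuit.

The inputs are $x_{c,v}$ and $y_{c,p}$, for $1\le c\le M$, $v\in V$ and $1\le p\le r$. The outcomes are stored as digits of the $x_{c,v}$, as in bit extraction (Bartlett et al., 1998), but at rapidly decreasing scales:
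$$\epsilon_1=1,\qquad \delta_\tau=\frac{\epsilon_\tau}{40q},\qquad\epsilon_{\tau+1}=\delta_\tau^{M+1},\qquad\eta=\frac{\epsilon_n}{8}.$$
Boolean gates are realized by neurons with $\mathbf w_j=0$, integer weights and half-integer thresholds. They are evaluated correctly in every run.

*Selection.* For each pair $(c,p)$, add two neurons with potentials $y_{c,p}-1$ and $-y_{c,p}-1$. Order the pairs. One further neuron $f_{c,p}$ indicates that $(c,p)$ is the first pair for which one of these two neurons fires. Then compute $f_c=\max_pf_{c,p}$ and the name bits $\max_cf_{c,p}$.

*Round $\tau=1,\dots,n$.* Add one copy of the strategy circuit. Call its final outputs $\hat\omega_\tau(v)$, and put $\hat x^\tau_v=\sum_{s\le\tau}\epsilon_s\hat\omega_s(v)$. This is an affine function of neuron outputs. For a question $(v_1,\dots,v_m)$, add for each $c$ a neuron with potential $A_c-(1-f_c)$, where
$$A_c=\sum_{i=1}^m\delta_\tau^i\Big(\frac{x_{c,v_i}-\hat x^{\tau-1}_{v_i}}{\epsilon_\tau}-g_i+\tfrac12[l=i]\Big).\tag{1}$$
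The OR of these $M$ neurons is given to the circuit as the answer.

*Verification.* For each $(c,v)$, add two neurons with potentials $\eta\pm(x_{c,v}-\hat x^n_v)$. The network accepts if there is a pair $(c,p)$ such that $f_{c,p}=1$ and both neurons of $(c,v)$ fire for every $v\in V_p$.

**Theorem 11.** *This RDP has at most $2M^2$ inputs and height at most $3MTn+9M^2$. If $D$ is either of its two regions, then $b_{Mr-1}(D)\ge|\Omega|^{Mn}$.*

A more economical version, applied to Table 1, shows that holes can exponentially outnumber polytopes in a small dimension. Note that $36^{1/5}>2$.

**Proposition 12.** *For every $n$ there is a RDP of height $5n+O(1)$ on $\mathbb R^{10}$ both of whose regions satisfy $b_3\ge36^n$.*

### 4.3. A game of high rate

Let $U\ge4$ be a power of two. Put $q=2^{U+1}$, $h=\log U-2$, and $L_i=U/2^i$ for $0\le i\le h$, so that $L_h=4$. The players are the binary words of length $2U$. Write $p\sim_u\lambda$ if the words $p$ and $\lambda$ agree in their first $u$ letters.

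A *slot* is a pair $(u,\lambda)$ with $0\le u<U$ and $\lambda\in\{0,1\}^{2U}$. Each variable belongs to one slot $(u,\lambda)$, and it lies in $V_p$ exactly when $p\sim_u\lambda$.

*Outcomes.* For each slot and each $i\le h$, we define a list $\Pi_i(u,\lambda)$ of $m_i$ permutations of $\{0,\dots,2^{L_i}-1\}$, and a binary word $E_i(u,\lambda)$ of length $n_i=m_i2^{L_i}L_i$.

1. We set $m_0=1$, and the permutations $\Pi_0(u,\lambda)$ are arbitrary. They determine everything else.
2. Suppose that $\Pi_i$ is defined. Let $\nu\in\{0,1\}^u$ and $\xi\in\{0,1\}^{L_i}$, and read $\xi$ also as an integer. Write down, in a fixed order, the position of $\xi$ in each permutation of each list $\Pi_i(u,\lambda')$ with $\lambda'$ extending $\nu$. This takes $2^{2U-u}m_iL_i$ bits. Cut these into $2^{2U-u-L_i}$ pieces of length $n_i$. The pieces are the words $E_i(u,\lambda)$ with $\lambda$ extending $\nu\xi$.
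3. Suppose that $E_{i-1}$ is defined. Pad $E_{i-1}(u,\lambda)$ with zeros and cut it into $m_i=\lceil n_{i-1}/(2^{L_i}(L_i-2))\rceil$ blocks of $2^{L_i}(L_i-2)$ bits. Read each block as the lexicographic rank of a permutation, which is possible because $(2^L)!\ge2^{2^L(L-2)}$. These permutations form $\Pi_i(u,\lambda)$.

The variables of a slot are the entries of its lists $\Pi_0,\dots,\Pi_h$ and the bits of its word $E_h$.

*Questions.* There are $h+2=\log U$ phases.

- In phase 0, each entry of each $\Pi_0(u,\lambda)$ forms a list of length one, which is asked twice.
- In phase $i$, for $1\le i\le h$, there is one list for each $\lambda$, each $0\le\rho<L_{i-1}$ and each $1\le j\le m_i2^{L_i}$. It consists of the $j$th entries of the $\Pi_i(u,\lambda)$ with $u\equiv\rho\pmod{L_{i-1}}$, in increasing order of $u$. It is asked twice.
- In the last phase, there is one question for each $\lambda$, each $0\le\rho<L_h$ and each $1\le j\le n_h$. It consists of the $j$th bits of the $E_h(u,\lambda)$ with $u\equiv\rho\pmod{L_h}$, in increasing order of $u$.

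Each phase passes the data to larger groups of players, and this allows twice as many variables to be stacked in a question of the next phase. In phases $1,\dots,h$, every question thus carries $U/2$ bits.

**Theorem 13.** *This game is won within size $2^{O(U)}$, and its rate is at least $U/(64\log U)$.*

### 4.4. Many polytopes through one flat

The second term of Theorem 3 has a simpler source. A few neurons create many cones with a common apex, and each cone can use its own thresholds in the remaining coordinates.

**Proposition 14.** *For $m\ge1$ and $g\ge2$, there is a RDP $P$ of height $mg+2g+1$ on $\mathbb R^{3g}$ with $b_{g-1}(\overline{\mathcal S}(P))=((2m)^g-1)^g$.*

## 5. Applications

### 5.1. Topological lower bounds on the height

**Theorem 15.**

*(a) For each $d\ge4$ and all sufficiently large $N$, the least height of a RDP on $\mathbb R^d$ whose region satisfies $\beta\ge N$ is*
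$$\Theta\Big(\frac{\log\log d}{\log d}\,\log N\Big).$$
*This holds for both kinds of region.*

*(b) If the dimension is unrestricted, the least height of a RDP with $\beta(\overline{\mathcal S}(P))\ge N$ is $\Theta(\sqrt{\log N})$ as $N\to\infty$.*

Part (a) replaces the factor $1/d$ given by the counting argument with $\log\log d/\log d$, and shows that this is optimal. In particular, the height of a RDP satisfies no lower bound of the form $c\log\beta-F(d)$ with an absolute constant $c>0$, which is the form of Yao's bound.

### 5.2. Comparison with ReLU networks

For a ReLU network with $k$ neurons, including the output, the sign vectors of the potentials index the faces of a polyhedral complex (see Masden, 2022). The closed region where the output is nonpositive is a subcomplex, so it satisfies $\beta\le3^k$ in every dimension. By Theorem 3, for $k\ge d^3$ there is a RDP of height $k$ whose Betti numbers can be matched only by ReLU networks with at least $ck\log d/\log\log d$ neurons, where $c>0$ is absolute.

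## 6. Discussion and concluding remarks

We have determined the maximum number of holes in the closed decision region of a RDP, up to a constant factor in the exponent, for all heights and dimensions. The factor $\log\log d$ has the same origin in the two bounds. It counts the scales of sampling density in Theorem 9, and the phases of the game in Theorem 13.

The results have three limitations.

- The constants are far apart, and the general construction needs a very large dimension before it beats $2^k$.
- The weights in Section 4.2 have exponentially many digits.
- Theorem 15 concerns the realization of a region. The problem of Tajine and Elizondo is about separating two finite sets, and we do not settle it in that form.

Three questions remain open.

- What is the least $d$ for which $\limsup_kB(d,k)^{1/k}>2$? By Proposition 12 it is at most 10.
- Does the same rate hold for weights with polynomially many digits?
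- What is the order of $\log B^H(d,k)$ when $d$ is close to $k$? Proposition 14 uses the closure in an essential way.

## Appendix A

We prove Theorem 3 after the results on which it depends.

**Proof of Proposition 5:**

The region $\overline{\mathcal S}(P)$ is the union of the $Q_a$ with $a$ accepting and $C_a\neq\varnothing$. By the nerve theorem, its $\beta$ is at most the number of simplices of the nerve with at most $d$ vertices. Repeating a vertex if necessary, we turn each such simplex into a contact. Distinct simplices give distinct contacts.

For $\mathcal H(P)$, take a cube $G$ such that $D=\mathcal H(P)\cap G$ is homotopy equivalent to $\mathcal H(P)$. For each accepting $a$ with $H_a\ne\varnothing$, let $Q_a^{\delta,\varepsilon}$ be the set of $\mathbf x\in G$ such that $\ell_j(\mathbf x,a)\ge-\varepsilon$ when $a_j=1$, and $\ell_j(\mathbf x,a)\le-\delta$ when $a_j=0$. The sets $D_{\delta,\varepsilon}=\bigcup_aQ_a^{\delta,\varepsilon}$ and $D_\delta=D_{\delta,0}$ satisfy the hypotheses of compact approximation.

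So $\beta(D)$ is at most the number of simplices with at most $d$ vertices in the nerve of the polytopes $Q_a^{\delta_l,\varepsilon_l}$, $0\le l<d$. Since $G$ is compact and the $\varepsilon_l$ may be taken small, such polytopes have a common point only if the corresponding $Q_a$ do. Each simplex is therefore described by a contact and $d$ indices $l$. □

**Proof of Proposition 6:**

Take a contact, a common point $\mathbf x$, and points $\mathbf z^p\in H_{a^p}$. Put $\pi^p_j=[\mathbf w_j^T(\mathbf z^p-\mathbf x)\ge0]$. If $\ell_j(\mathbf x,a^p)=0$, then $\ell_j(\mathbf z^p,a^p)=\mathbf w_j^T(\mathbf z^p-\mathbf x)$, so $a^p_j=\pi^p_j$. There are at most $(ek/d)^{d^2}$ possible arrays $\pi$.

Fix $\pi$ and the first $j-1$ letters of all the words. Then each $a^p_j$ is a fixed nondecreasing function of the real number $\mathbf w_j^T\mathbf x$. Hence $(a^1_j,\dots,a^d_j)$ has at most $d+1$ possible values. □

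**Proof of Proposition 7:**

Choose a value in every second interval that is met. This gives numbers $v_1,\dots,v_N$ with $v_{i+1}>2v_i$, where $N$ is at least half the number of intervals. Their $2^N$ subset sums are distinct. Each sum is an integer combination of the $n+1$ coefficients of the function, with multipliers in $[-N,N]$. So $2^N\le(2N+1)^{n+1}\le4^{(n+1)\sqrt N}$, which gives $N\le4(n+1)^2$. □

**Proof of Proposition 8:**

Let $W$ be the span of the $\mathbf w_j$, and let $d'\le d$ be its dimension. If $d'=0$, take $\mathbf x=\mathbf x^p=0$, $\sigma^p_j=0$ and $\pi^p_j=1$. Assume now that $d'\ge1$. The polytope $W\cap\bigcap_pQ_{a^p}$ is nonempty and contains no line. Let $\mathbf x$ be one of its vertices. The header has four parts.

1. Record the array $\pi$ from the proof of Proposition 6. This gives (a).

2. Record $d'$ pairs $(p,j)$ such that $\ell_j(\mathbf x,a^p)=0$ and the corresponding $\mathbf w_j$ are independent. For fixed pairs, solving these equations in $W$ expresses $\mathbf x$ as an affine function of the $dk$ bits of the contact. The same then holds for every $\ell_j(\mathbf x,a^p)$. By Proposition 7, each nonzero $s^p_j$ lies in one of at most $8(dk+1)^2$ dyadic intervals, from a list that the recorded pairs determine.

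3. For each $p$, record a set $J^p$ of indices such that $(\mathbf w_i)_{i\in J^p}$ is a basis of $W$ and the expansions $\mathbf w_j=\sum_{i\in J^p}\mu^p_{ji}\mathbf w_i$ satisfy
$$|\mu^p_{ji}|\,s^p_i\le s^p_j\qquad(i\in J^p,\ 1\le j\le k).\tag{2}$$
Such a set exists by the maximum determinant argument used for barycentric spanners (Awerbuch and Kleinberg, 2008). For $\varepsilon>0$, choose $J$ of size $d'$ maximizing $|\det(\mathbf w_i)_{i\in J}|/\prod_{i\in J}(s^p_i+\varepsilon)$, with determinants taken in $W$. Cramer's rule gives $|\mu_{ji}|(s^p_i+\varepsilon)\le s^p_j+\varepsilon$. Some $J$ occurs for arbitrarily small $\varepsilon$, and this $J$ satisfies (2).

4. For each $p$ and each $i\in J^p$, record an approximation $\tilde\ell^p_i$ of $\ell_i(\mathbf x,a^p)$. It is 0 if $s^p_i=0$. If $2^m\le s^p_i<2^{m+1}$, it is obtained by rounding towards zero to a multiple of $2^m/(2d)$. Thus
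$$|\tilde\ell^p_i|\le s^p_i,\qquad|\tilde\ell^p_i-\ell_i(\mathbf x,a^p)|\le|\tilde\ell^p_i|/(2d).$$
By part 2, each $\tilde\ell^p_i$ has at most $1+32d(dk+1)^2$ possible values.

Since $d\le k$, each part takes $O(d^2\log k)$ bits. Put $\sigma^p_j=\max_{i\in J^p}|\mu^p_{ji}\tilde\ell^p_i|$. Then (2) gives (b).

Given $a^p$, let $\mathbf x^p\in W$ solve $\ell_i(\mathbf x^p,a^p)=\tilde\ell^p_i$ for $i\in J^p$. Then
$$|\mathbf w_j^T(\mathbf x^p-\mathbf x)|\le\sum_{i\in J^p}|\mu^p_{ji}|\,|\tilde\ell^p_i-\ell_i(\mathbf x,a^p)|\le\sigma^p_j/2,$$
which is (c). □

**Proof of Theorem 9:**

Fix a contact, with its point and its header. We encode it for a decoder who knows $P$. The proof has three steps.

1. *Recovering a set of words from a subset.* Let $S'\subseteq S\subseteq\{1,\dots,d\}$, with $S$ nonempty. Suppose that the decoder knows the header, both sets, and the complete words $a^p$ for $p\in S'$.

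   For each $j$, rank the members of $S$ by increasing $\sigma^p_j$, breaking ties by index. The decoder knows this ranking. Let $R_j$ be the least rank of a member of $S'$, with $R_j=\infty$ if $S'$ is empty. Let $p_j\in S$ minimize $s^p_j$, and let $N_j$ be its rank. Note that $N_j$ does not depend on $S'$.

   The letters $a^p_j$, $p\in S$, are decoded for $j=1,\dots,k$ in turn. At step $j$ the decoder knows the thresholds $\theta^p$ for which $\ell_j(\mathbf x,a^p)=\mathbf w_j^T\mathbf x-\theta^p$. By Proposition 8(a), it only needs the signs of these potentials in $\{-,0,+\}$. We send one bit to say which of the following cases holds.

   - $R_j\le N_j$. Let $p'\in S'$ have rank $R_j$. For all $p\in S$ we have $\sigma^{p'}_j\le\sigma^{p_j}_j\le s^{p_j}_j\le s^p_j$. By Proposition 8(c), $\ell_j(\mathbf x,a^p)$ has the same sign as $\ell_j(\mathbf x^{p'},a^p)$, which the decoder can compute.
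   - $R_j>N_j$. We send $N_j$ in at most $2\log N_j+1$ bits (Elias, 1975), and the sign of $\ell_j(\mathbf x,a^{p_j})$ in two bits. No threshold is nearer to $\mathbf w_j^T\mathbf x$ than $\theta^{p_j}$. So every larger threshold exceeds $\mathbf w_j^T\mathbf x$, and every smaller one is below it. All the signs follow.

   The length of this message is at most
$$\Lambda(S,S')=4k+2\sum_j[R_j>N_j]\log N_j .$$

2. *Choosing the subset.* Put $\phi(N,L)=\exp(-N/2^L)\log N$. For every $N\ge1$,
$$\sum_{L=2,4,8,\dots}\frac{\phi(N,L)}{L}\le5.\tag{3}$$
Indeed, the terms with $L\ge\frac12\log N$ sum to at most 4. For the other terms, $\phi(N,L)\le\exp(-\sqrt N)\log N\le1$, so they sum to at most 1.

   Let $h=\lceil\frac12\log\log d\rceil$. Consider the $h$ values $L=2^h,\dots,2^{2h-1}$, all of which satisfy $\max(2,h)\le L\le2\log d$. By (3), one of them satisfies $\sum_j\phi(N_j,L)\le5kL/h$.

   Put each member of $S$ in $S'$ independently with probability $2^{-L}$. Then $\Pr(R_j>N_j)\le\exp(-N_j/2^L)$, so the expectation of $\Lambda(S,S')$ is at most $14kL/h$. By Markov's inequality, $\Lambda(S,S')>42kL/h$ has probability at most $1/3$, and $|S'|>2^{1-L}|S|$ has probability at most $1/2$. Hence some $S'$ satisfies
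$$\Lambda(S,S')\le42kL/h,\qquad|S'|\le2^{-L/2}|S|.$$

3. *Iterating.* Start from $S_0=\{1,\dots,d\}$ and repeat step 2 to obtain $S_0\supset S_1\supset\dots\supset S_m=\varnothing$. Since $S_{m-1}$ is nonempty, the values of $L$ used before the last stage sum to at most $2\log d$. The last value is also at most $2\log d$, and $m\le1+\log d$.

   The code consists of the header, the chain of sets, and the messages of step 1 for $(S_{m-1},S_m),\dots,(S_0,S_1)$ in this order. It determines the contact. The chain takes $O(d\log d)$ bits, and the messages take at most $168k(\log d)/h\le336k\log d/\log\log d$ bits. □

**Proof of Theorem 11:**

Selection uses $3Mr+M+r\le5M^2$ neurons. A round uses at most $T(M+1)+M\le3MT$, and verification uses $2M|V|+Mr+1\le4M^2$. This gives the height.

Let $\Gamma$ be the set of sums $\sum_{\tau\le n}\epsilon_\tau z_\tau$ with digits $z_\tau\in\{0,\dots,q-1\}$. Then $\Gamma\subset[0,2q]$. If two digit strings first differ at $\tau$, their sums differ by at least $\epsilon_\tau-2q\epsilon_{\tau+1}\ge4\eta$.

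For a family $\boldsymbol\omega=(\omega_{c,\tau})\in\Omega^{Mn}$, put $x_{c,v}(\boldsymbol\omega)=\sum_\tau\epsilon_\tau\omega_{c,\tau}(v)$, and define the sphere
$$\Sigma_{\boldsymbol\omega}=\{\mathbf x(\boldsymbol\omega)\}\times\{\mathbf y\in\mathbb R^{Mr}:\|\mathbf y\|_\infty=2\}.$$

1. *Each sphere lies in $D$.* Take any run at a point of $\Sigma_{\boldsymbol\omega}$. Some selection neuron fires, so exactly one $f_{c,p}$ equals 1. We show, by induction on the questions, that in round $\tau$ the circuit receives the answers of player $p$ for the outcome $\omega_{c,\tau}$.

   For every copy, each bracket in (1) has absolute value at most $3q/\epsilon_\tau$. So, for every $i_0\ge0$, the terms with $i>i_0$ have total absolute value at most
$$2\delta_\tau^{i_0+1}\cdot3q/\epsilon_\tau=\tfrac3{20}\delta_\tau^{i_0}.\tag{4}$$
Taking $i_0=0$ gives $|A_{c'}|<1$. So the question neurons of the copies $c'\ne c$ output 0.

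   Now consider copy $c$. If $l=0$ there is nothing to prove. For $i\le l$ we have $v_i\in V_p$, so the earlier rounds have found the earlier digits of $x_{c,v_i}$ correctly. The $i$th bracket is then
$$\omega_{c,\tau}(v_i)-g_i+\tfrac12[l=i],\tag{5}$$
plus an error between 0 and $2q\epsilon_{\tau+1}/\epsilon_\tau=\delta_\tau^M/20$.

   Let $i_0\le l$ be the first index at which (5) is nonzero. It exists because (5) is not an integer at $i=l$. At $i_0$, the value (5) has absolute value at least $1/2$, and it is positive exactly when the correct answer is 1. Since $i_0\le M$, the errors and the terms bounded in (4) contribute at most $\delta_\tau^{i_0}/5$ together. So $A_c$ is nonzero and has the correct sign.

   It follows that $\hat x^n_v=x_{c,v}$ for all $v\in V_p$, and the run accepts. As the run was arbitrary, $\Sigma_{\boldsymbol\omega}\subseteq D$.

2. *The spheres are independent in homology.* Define a continuous map $\Phi^{\boldsymbol\omega}:D\to\mathbb R^{Mr}$ by
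$$\Phi^{\boldsymbol\omega}_{c,p}(\mathbf x,\mathbf y)=\min\Big\{y_{c,p},\ 2\eta-\max_{v\in V_p}|x_{c,v}-x_{c,v}(\boldsymbol\omega)|\Big\}.$$
A point of $D$ has an accepting run. So, for some $(c,p)$, we have $|y_{c,p}|\ge1$, and every $x_{c,v}$ with $v\in V_p$ is within $\eta$ of $\Gamma$. The maximum above is then either at most $\eta$ or at least $3\eta$, and so $\Phi^{\boldsymbol\omega}_{c,p}\ne0$. Thus $\Phi^{\boldsymbol\omega}$ maps $D$ into $\mathbb R^{Mr}\setminus\{0\}$, and it induces a homomorphism $H_{Mr-1}(D)\to\mathbb Z$.

   On $\Sigma_{\boldsymbol\omega}$, each coordinate of $\Phi^{\boldsymbol\omega}$ has the sign of $y_{c,p}$. The linear homotopy to $\mathbf y$ avoids 0, so the degree is 1.

   If $\boldsymbol\omega'\neq\boldsymbol\omega$, then $|x_{c,v}(\boldsymbol\omega')-x_{c,v}(\boldsymbol\omega)|\ge4\eta$ for some $(c,v)$. Choose $p$ with $v\in V_p$. The coordinate $\Phi^{\boldsymbol\omega}_{c,p}$ is negative on all of $\Sigma_{\boldsymbol\omega'}$, so the degree there is 0.

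Hence the classes of the $|\Omega|^{Mn}$ spheres are linearly independent. □

**Proof of Proposition 12:**

Apply the construction to Table 1, with $M=3$ in the definition of the scales, but with only two copies. This gives ten inputs. Let $\chi$ be the name bit of $B$. In a given round, let $\alpha_c$ and $\alpha'_c$ be the outputs of the two question neurons of copy $c$.

In copy $c$, use $(g_1,g_2)=(\chi,1-\chi)$ for the first question and $(g_1,g_2)=(\alpha_c,\chi)$ for the second. The bits $[l=i]$ are $\chi$ or $1-\chi$. Take $1-\alpha'_c$ and $\alpha'_c$ as the recovered digits of $u$ and $v$ in this copy. All these expressions are affine and take values in $\{0,1\}$, so they need no neurons.

The digit of $z$ is $\alpha\alpha'$ for $A$ and $\alpha$ for $B$. On the spheres the unselected copy outputs zeros, so one shared neuron computes this digit, with potential
$$2(\alpha_1+\alpha_2)+\alpha'_1+\alpha'_2+\chi-\tfrac52 .$$
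A round therefore has five neurons. Both steps of the previous proof apply, and give $6^{2n}$ independent spheres of dimension 3. □

**Proof of Theorem 13:**

1. *The game is won.* We show that, after phase $i\le h$, player $p$ knows $E_i(u,\lambda)$ whenever $p\sim_{u+L_i}\lambda$. During phase $i$, let $\xi_u$ be the integer whose binary digits are the letters $u+1,\dots,u+L_i$ of $p$.

   At each question, $p$ selects the prefix formed by the variables with $p\sim_u\lambda$. If this prefix is empty, it ignores the answer. Suppose that a variable of the prefix, in slot $(u,\lambda)$, is not the last one. This happens only for $i\ge1$, and then $p\sim_{u+L_{i-1}}\lambda$. By induction $p$ knows $E_{i-1}(u,\lambda)$, hence $\Pi_i(u,\lambda)$, and it guesses the true value.

   For the last variable, $p$ guesses $\xi_u$ the first time and $\xi_u+1$ the second time. The two answers tell it whether this variable equals $\xi_u$.

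   At the end of the phase, $p$ therefore knows the position of $\xi_u$ in every permutation of every $\Pi_i(u,\lambda')$ with $p\sim_u\lambda'$. By rule 2 of Section 4.3, this proves the claim.

   In the last phase, $p$ again knows all the variables of its prefix except the last. It learns that bit by guessing 1. So it learns $E_h(u,\lambda)$ for all $\lambda$ with $p\sim_u\lambda$. For a fixed $u$, and over this set of $\lambda$, the words $E_i$ together determine the lists $\Pi_i$, and each $\Pi_i$ determines $E_{i-1}$. Going back from $i=h$ to $i=0$, the player recovers all of $V_p$.

2. *The rate.* We have $n_0=U2^U$ and
$$n_i\le\frac{L_i}{L_i-2}\,n_{i-1}+L_i2^{L_i}.$$
The product of $L/(L-2)$ over $L=4,8,\dots$ is at most 4, and $\sum_{i\ge1}L_i2^{L_i}\le n_0$. Hence $n_i\le8n_0$ for all $i$.

   Phase 0 has $2\cdot4^Un_0$ questions. Phase $i$ has $2\cdot4^UL_{i-1}n_i/L_i=4\cdot4^Un_i$, and the last phase has $4\cdot4^Un_h$. So $T\le32\cdot4^Un_0\log U$. On the other hand,
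$$\log|\Omega|=U4^U\log((2^U)!)\ge4^Un_0(U-2).$$
The rate is thus at least $(U-2)/(32\log U)\ge U/(64\log U)$.

3. *The size.* The numbers of players, variables and questions are $2^{O(U)}$. The strategies only copy and compare bits, invert permutations, and convert between permutations and their ranks. They run in time polynomial in $2^U$, so they are computed by a Boolean circuit with $2^{O(U)}$ gates. □

**Proof of Proposition 14:**

Write $\mathbb R^{3g}=(\mathbb R^2)^g\times\mathbb R^g$, with last coordinates $y_1,\dots,y_g$. In each of the $g$ planes, use $m$ neurons to draw $m$ distinct lines through the origin. They cut $(\mathbb R^2)^g$ into $N=(2m)^g$ open cones $K$. The integer $I=\sum_{j\le mg}2^ja_j$ takes a different value $I(K)$ on each cone.

For each $p\le g$, add two neurons with potentials $y_p-I\pm\frac13$. The difference of their outputs indicates that $|y_p-I|<\frac13$. The output neuron accepts if the sum of these differences exceeds $\frac12$. Then $\overline{\mathcal S}(P)$ is the union, over all $K$ and $p$, of the polytopes
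$$\overline K\times\{\mathbf y:|y_p-I(K)|\le\tfrac13\}.$$
All the $\overline K$ contain the origin. So distinct polytopes of this family have a common point exactly when their indices $p$ are distinct. The nerve is the join of $g$ sets of $N$ points, which is homotopy equivalent to a wedge of $(N-1)^g$ spheres of dimension $g-1$. □

**Proof of Theorem 3:**

1. *Upper bound.* If $d\le k^{2/3}$, then $\log k\le3\log(k/d)$, and Theorem 9 bounds $\log\kappa(P)$ as required. If $d>k^{2/3}$, then $k\log(d+1)=O(d^2)$, and Proposition 6 does so. By Proposition 5, the bound holds for both $B$ and $B^H$.

2. *Lower bound, first term.* Let $M=2^{C_0U}$ be a size that suffices in Theorem 13, where $C_0$ is an absolute positive integer. Let $U$ be the largest power of two with $24M^2\le d$. If $d$ exceeds an absolute constant $d_0$, then $U\ge4$ and $U=\Theta(\log d)$. Since $k\ge24M^2$ and $T\le M$,
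$$n=\Big\lfloor\frac{k-9M^2}{3MT}\Big\rfloor\ge\frac{k}{6MT}.$$
By Theorems 11 and 13, both $\log B(d,k)$ and $\log B^H(d,k)$ are at least
$$Mn\log|\Omega|\ge\frac{kU}{384\log U}.$$

   For $d\le d_0$, use one input $x$ and the potentials $x-2^{k-j}-\sum_{i<j}2^{k-i}a_i$. Both regions then have $2^{k-1}$ components, which suffices.

3. *Lower bound, second term.* For $d<8$ this term is $O(k)$, and step 2 applies. For $d\ge8$, use Proposition 14 with $g=\lfloor d/4\rfloor$ and $m=\lfloor k/d\rfloor$. The height is at most $k$, and the dimension is at most $d$. We have $(2m)^g-1\ge(2m)^{g/2}$ and $2m\ge\max(2,k/d)\ge\sqrt{2k/d}$. So $\log B(d,k)\ge\frac14g^2\log(2k/d)$.

Finally, $d^2\log(2k/d)=O(k)$ when $k\ge d^3$. Steps 1 and 2 then give the last assertion. □

**Proof of Theorem 15:**

If $N>B(d,d^3)$, the least height $k$ exceeds $d^3$ and satisfies $B(d,k-1)<N\le B(d,k)$. Theorem 3 gives (a), and the same argument applies to $B^H$. Part (b) follows from $\max_dB(d,k)=B(k,k)=2^{\Theta(k^2)}$. □

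## References

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences, 74*, 97–114.

Bartlett, P.L., Maiorov, V., & Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation, 10*, 2159–2173.

Bianchini, M., & Scarselli, F. (2014). On the complexity of neural network classifiers: a comparison between shallow and deep architectures. *IEEE Transactions on Neural Networks and Learning Systems, 25*, 1553–1565.

Björner, A. (1995). Topological methods. In *Handbook of combinatorics* (pp. 1819–1872). Amsterdam: Elsevier.

Björner, A., & Lovász, L. (1994). Linear decision trees, subspace arrangements and Möbius functions. *Journal of the American Mathematical Society, 7*, 677–706.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory, 21*, 194–203.

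Ergen, E., & Grillo, M. (2024). Topological expressivity of ReLU neural networks. In *Proceedings of the 37th Conference on Learning Theory*. arXiv:2310.11130.

Gabrielov, A., & Vorobjov, N. (2009). Approximation of definable sets by compact families, and upper bounds on homotopy and homology. *Journal of the London Mathematical Society, 80*, 35–54.

Gabrielov, A., & Vorobjov, N. (2017). On topological lower bounds for algebraic computation trees. *Foundations of Computational Mathematics, 17*, 61–72. arXiv:1502.04341.

Khalife, S., Cheng, H., & Basu, A. (2024). Neural networks with linear threshold activations: structure and algorithms. *Mathematical Programming*. arXiv:2111.08117.

Kong, I., Chen, J., Langer, S., & Schmidt-Hieber, J. (2025). On the expressivity of deep Heaviside networks. arXiv:2505.00110.

Masden, M. (2022). Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696.

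Radzik, T. (1998). Fractional combinatorial optimization. In D.-Z. Du & P.M. Pardalos (Eds.), *Handbook of combinatorial optimization* (Vol. 1). Boston: Kluwer.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A, 13*, 145–147.

Tajine, M., & Elizondo, D. (1998). The recursive deterministic perceptron neural network. *Neural Networks, 11*, 1571–1588.

Yao, A.C.-C. (1997). Decision tree complexity and Betti numbers. *Journal of Computer and System Sciences, 55*, 36–43.
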